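# ON A CLASS OF PERCEPTRONS WITH MEMORY OF OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

A class of perceptrons is considered whose weights are determined by a few stored examples. For two patterns separable with margin γ in any Hilbert space, O(v) stored examples and O(v ln(e/(vγ²))) corrections are shown to suffice. Here v is the largest number of objects that can be classified in all possible ways with margin γ, and neither v nor γ is given to the machine. Among machines whose weights are a function of a set of stored examples, this memory has the least possible worst-case order on every set of objects. In dimension d at most 3d examples are stored. Variants are given that approximate the optimal generalized portrait and, for strictly separable patterns in finite dimension, converge to it geometrically.

## 1. Introduction

In 1964 Vapnik and Chervonenkis [1] proved that the optimal generalized portrait of a pattern exists, is unique, and can be expanded in its extreme vectors. Their machine stores a wrongly recognized vector, recomputes the portrait, and erases the vectors that are not extreme. No bound on the number of corrections was given. For Wolfe's algorithm, a close relative of this procedure, exponential examples are now known [2, 3].

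The methods for which both memory and corrections have been bounded are mainly of two types.

Methods of the first type rely on the margin γ. The ordinary perceptron makes at most $\gamma^{-2}$ corrections [4]. Perceptrons with a budget [5, 6] or with projections [7] limit the number of stored vectors, but their bounds on corrections remain of order $\gamma^{-2}$ at best. A fraction $1-\varepsilon$ of the optimal margin can be reached by an expansion in $O(1/(\varepsilon\gamma^2))$ vectors [8].

Methods of the second type rely on the dimension d. The center of gravity method of Levin and Newman, known in learning theory as the Bayes point, needs $O(d\ln(1/\gamma))$ corrections, but retains all its errors [9–11]. Vaidya's method [12, 13] needs $O(d\ln(d/\gamma))$ corrections and retains $O(d)$ inequalities; Anstreicher [14] reduced their number to $25d$. These inequalities are shifted, so the state of the machine includes accumulated real numbers as well as examples.

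In the present article both $d$ and $\gamma^{-2}$ are replaced by the fat-shattering dimension $v(\gamma)\le\min\{d,\gamma^{-2}\}$, which can be far smaller than either. The results hold for any order of presentation.

1. **Separation.** There is a machine without parameters whose entire state is a set of examples. It stores at most $\min\{3d,\,5000v\}$ of them and makes $O(v\ln(e/(v\gamma^2)))$ corrections, where $v=v(\gamma)$. Its weight vector is a positive combination of the stored examples (Propositions 2–4).

2. **Optimality.** On every set of objects this memory has the least worst-case order among machines whose weights are a function of a set of stored examples. The bound on corrections has the least worst-case order among all deterministic machines in $\mathbb R^d$, for $d\ge2$ and $\gamma\le1/8$ (Proposition 5).

3. **A prescribed threshold.** Given $c=(1-\varepsilon)\gamma$, the same machine with one additional counter attains margin $c$. It stores at most $s=\min\{3d,\,5000v(\gamma\sqrt\varepsilon)\}$ examples and makes $O(s/\varepsilon+s\ln(1/\gamma))$ corrections (Propositions 3 and 4).

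4. **The optimal portrait of [1].** Suppose that $d$ is finite, the patterns are strictly separable, a bound on the norm of a separating vector is known, and the operator also confirms correct proposals. Then the optimal portrait of at most $3d$ stored vectors converges geometrically to that of all the objects (Proposition 7).

When $v$ is comparable to $d$, the orders in item 1 are essentially Vaidya's, and the gain lies in the constant 3 and in storing examples only. I know of no earlier method with these bounds in terms of $v$.

The idea of paying for each erasure out of the progress of a correction is Vaidya's. Learning with a bounded set of examples is studied in [15]. The effect of removing one facet on the volume of a polytope was estimated in [16], for polytopes with exponentially many facets. The main new ingredients are Propositions 2 and 3.

## 2. Imaging

The imaging carries objects to vectors of norm at most 1 in a real Hilbert space. Let $\mathcal X$ consist of the vectors $X$ of the first pattern and the vectors $-Y$, where $Y$ belongs to the second. Let $d\le\infty$ be the dimension of their span. We assume that some unit vector $\varphi$ satisfies

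$$(x,\varphi)\ge\gamma>0\qquad(x\in\mathcal X).\tag{1}$$

If the second pattern is absent, the largest such $\gamma$ is the optimal threshold of [1]. The two-pattern formulation of [1] is treated in Section 5.

Vectors $y_1,\dots,y_j$ are *σ-shattered* if, for every choice of signs $\eta_i$, some $w$ with $\|w\|\le1$ satisfies $\eta_i(y_i,w)\ge\sigma$ for all $i$. Let $v(\sigma)$ be the largest size of a σ-shattered subset of $\mathcal X$. It does not depend on the labels. For $\sigma\le\gamma$,

$$1\le v(\sigma)\le\min\{d,\sigma^{-2}\}.$$

The last bound follows by averaging $j\sigma\le\|\sum\eta_iy_i\|$ over the signs.

We use four known facts.

* **Prékopa's theorem.** Marginals of log-concave functions are log-concave (see [17]).
* **Grünbaum's inequality.** Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$ [17].
* **Šidák's inequality.** The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [18].
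* **Sauer's lemma.** A family of more than $\sum_{i\le v}\binom ji$ sign vectors of length $j$ takes all $2^{v+1}$ values on some $v+1$ coordinates [19].

## 3. Scheme of the Machine and Principle of Operation

The memory holds a finite set $S\subset\mathcal X$ and a level $T\ge0$. Put

$$P(S)=\{w:\ (x,w)\ge T\ \text{ for all }x\in S\}.$$

Let $Z(S)$ be the standard Gaussian measure of $P(S)$, taken in any finite-dimensional subspace containing $S$. It is positive by (1). Let $m$ be the mean of the Gaussian vector conditioned on $P(S)$. We call $m$ the *mean portrait*.

Neither $Z$ nor $m$ depends on the choice of subspace. As in [1], only the scalar products of the stored vectors are needed. For the empty set, $Z=1$ and $m=0$.

A vector $y\in S$ is *superfluous* if

$$Z(S\setminus\{y\})\le1.56\,Z(S).$$

A set without superfluous vectors is *reduced*.

The machine is given a threshold $c$, $0\le c<\gamma$. We write $\varepsilon=1-c/\gamma$. It starts with $S=\varnothing$ and $T=c$. It errs on $x$ if $(x,m)\le c\|m\|$, and then makes the following correction.

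1. Add $x$ to $S$.
2. While $S$ contains a superfluous vector, erase one such vector.
3. If $T<c\|m\|$ for the new mean portrait, double $T$ and return to step 2.

For $c=0$ we always have $T=0$, and the state is the set $S$ alone.

Between corrections $T\ge c\|m\|$, so an error implies $(x,m)\le T$. By Grünbaum's inequality, step 1 multiplies $Z$ by at most $1-1/e$. An erasure multiplies it by at most 1.56, and doubling $T$ does not increase it. There are never more erasures than additions. Hence, during and after the $N$th correction,

$$Z(S)\le[1.56(1-1/e)]^N\le e^{-N/72}.\tag{2}$$

In particular, $S$ is nonempty from the first correction onward.

## 4. Learning Regime. Calculation of the Mean Portrait

We first show that a vector which is not superfluous carries a definite weight.

**Proposition 1.** *Let $f$ be an integrable log-concave function on the line, positive near 0, with $\int_0^\infty f=1$. Put $a=f(0)$ and $h=\int_0^\infty tf(t)\,dt$. Then*

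$$ah\le1,\qquad\int_0^\infty t^2f(t)\,dt\le2h^2.$$

*If in addition $\int_{-\infty}^0f>0.56$, then $ah>1/3$.*

The function $G(t)=\int_t^\infty f$ is log-concave, with $G(0)=1$ and $G'(0)=-a$. Therefore $G(t)\le e^{-at}$ and $G(t+u)\le G(t)G(u)$ for $t,u\ge0$. Integrating these inequalities gives the first two assertions.

Put $\rho=0.56$. By concavity there is a $\lambda$ with $f(t)\le ae^{\lambda t}$ for all $t$. If $\lambda>0$, then $\rho<\int_{-\infty}^0f\le a/\lambda$. So in every case

$$f(t)\le ae^{at/\rho}\qquad(t\ge0).$$

Among probability densities on $[0,\infty)$ below this bound, the least mean belongs to the one that equals the bound on $[0,(\rho/a)\ln(1+1/\rho)]$ and vanishes afterwards. Calculating its mean gives

$$ah\ge\rho(1+\rho)\ln(1+1/\rho)-\rho=0.3350\ldots>1/3 .$$

This proves Proposition 1.

In the expansion of [1], the product of each coefficient with the slack of its inequality is zero. For the mean portrait this product lies between two positive constants.

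**Proposition 2.** *Let $S=\{x_i\}$ be nonempty and reduced, and put $h_i=(x_i,m)-T$. There are numbers $a_i>0$ such that*

$$m=\sum_ia_ix_i,\qquad\frac13<a_ih_i\le1.\tag{3}$$

*The sum $D=\sum_i a_ih_i$ satisfies, for every finite-dimensional subspace $V$,*

$$D\le\dim V+3.1\sum_ia_i\operatorname{dist}(x_i,V).\tag{4}$$

We work in the span of $S$ and $V$. Let $\mathbb E$ denote expectation under the Gaussian measure conditioned on $P=P(S)$.

Restrict the Gaussian measure to $P(S\setminus\{x_i\})$ and divide it by $Z(S)$. Let $f_i$ be the resulting density of the slack $\tau_i=(x_i,w)-T$. It is log-concave. Its integral over $[0,\infty)$ is 1, and its integral over $(-\infty,0)$ exceeds 0.56. With $a_i=f_i(0)$, Proposition 1 gives the inequalities in (3).

Since $S$ is reduced, its vectors define distinct facets of $P$. Let $\mathbb E_i$ denote expectation under the normalized Gaussian density on the $i$th facet, and put $m_i=\mathbb E_iw$. For any vector $u$ and affine function $F$, the divergence theorem gives

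$$\mathbb E[(u,w)F]=\mathbb E[\partial_uF]+\sum_ia_i(x_i,u)\,\mathbb E_iF .$$

The choice $F=1$ gives the expansion in (3). The choice $F=(u,w-m)$ gives

$$\|u\|^2-\operatorname{Var}(u,w)=\sum_ia_i(x_i,u)(u,m-m_i).$$

Sum this identity over an orthonormal basis composed of bases of $V$ and $V^\perp$. Since $(x_i,m_i)=T$, the right sides add up to $D$. The basis vectors in $V$ contribute at most $\dim V$, as the left side shows. Those in $V^\perp$ contribute $\sum_ia_i(\Pi x_i,m-m_i)$, where $\Pi$ is the projection on $V^\perp$. Thus (4) will follow from

$$\|m_i-m\|\le3.1.\tag{5}$$

Fix a unit vector $u$ and put $\xi=(u,w-m)$. If $\Gamma$ denotes the Gaussian measure, then

$$\mathbb Ee^{\lambda(u,w)}=e^{\lambda^2/2}\,\Gamma(P-\lambda u)/\Gamma(P).$$

By Prékopa's theorem, $\ln\mathbb Ee^{\lambda\xi}-\lambda^2/2$ is therefore concave in $\lambda$. It vanishes at 0 together with its derivative. Hence $\mathbb Ee^\xi\le e^{1/2}$ and $\operatorname{Var}\xi\le1$. Proposition 1 gives $\operatorname{Var}\tau_i\le h_i^2$, so $|\mathbb E\tau_i\xi|\le h_i$.

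Multiplying the Gaussian density by $e^\xi$ preserves log-concavity. Apply the inequality $ah\le1$ to the new density of $\tau_i$, normalized on $[0,\infty)$. This gives

$$a_i\,\mathbb E_i[e^\xi]\;\mathbb E[\tau_ie^\xi]\le(\mathbb Ee^\xi)^2\le e.$$

By Jensen's inequality,

$$\mathbb E_ie^\xi\ge e^{(u,m_i-m)},\qquad\mathbb E[\tau_ie^\xi]\ge h_i\exp(\mathbb E\tau_i\xi/h_i)\ge h_i/e .$$

Since $a_ih_i>1/3$, we obtain $(u,m_i-m)\le2+\ln3<3.1$. This proves (5) and Proposition 2.

**Proposition 3.** *Assume (1), let $0\le c<\gamma$, and put $\sigma=\gamma\sqrt\varepsilon$. Every correction terminates, and at every moment*

$$|S|\le\min\{3d,\ 5000\,v(\sigma)\}.$$

*If $\mathcal X$ lies within distance $\delta$ of a $k$-dimensional subspace, then also $|S|\le1+3(\sqrt k+7\delta/\sigma)^2$.*

For a nonempty reduced set, (3) gives $D\le|S|<3D$. The memory never exceeds by more than one the size of the preceding reduced set. It therefore suffices to bound $D$. Taking $V=\operatorname{span}S$ in (4) gives $D\le d$, and hence the bound $3d$.

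Put $A=\sum a_i$. By (1) and (3),

$$A\le\frac{(m,\varphi)}\gamma\le\frac{\|m\|}\gamma,\qquad\|m\|^2=D+TA\le D+\frac{T\|m\|}\gamma.\tag{6}$$

If $T<c\|m\|$, then (6) gives $\varepsilon\|m\|^2<D$, so $T<c\sqrt{D/\varepsilon}$. Since $D\le|S|$, the doubling stops.

Let $\bar D$ be the largest value of $D$ at the end of any execution of step 2 so far. As $\bar D>1/3$, the initial level and all later levels satisfy

$$T\le2c\sqrt{\bar D/\varepsilon}.\tag{7}$$

Now (6) gives

$$\|m\|\le T/\gamma+\sqrt D\le\bigl(2-2\varepsilon+\sqrt\varepsilon\bigr)\sqrt{\bar D/\varepsilon}\le2.125\sqrt{\bar D/\varepsilon}.$$

Consider a moment at which $D=\bar D$. Then $A\le2.125\sqrt D/\sigma$. Put $p_i=a_i/A$ and $\delta(V)^2=\sum p_i\operatorname{dist}(x_i,V)^2$. By (4) and the Cauchy–Schwarz inequality,

$$D\le\dim V+7\sqrt D\,\delta(V)/\sigma\qquad\text{for every }V.\tag{8}$$

This implies $\sqrt D\le\sqrt k+7\delta/\sigma$, which proves the last assertion.

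Let $v=v(\sigma)$ and $j=2v+2$, and suppose that $D\ge392j$. If $\dim V<j$, then $\dim V\le D/2$, and (8) gives

$$\delta(V)^2\ge\sigma^2D/196\ge2j\sigma^2.$$

We obtain a shattered set by volume sampling, an idea from [20]. Draw $y_1,\dots,y_j$ independently from $S$ with probabilities $p_i$. Let $W_l$ be the expected Gram determinant of $y_1,\dots,y_l$, with $W_0=1$. Adjoining a vector multiplies the determinant by its squared distance from the span of the preceding vectors. Hence $W_l\ge2j\sigma^2W_{l-1}$ for $l\le j$, and $W_j>0$.

Let $G$ be the Gram matrix of all $j$ vectors. When $G$ is nonsingular, $\det G\cdot\operatorname{tr}G^{-1}$ is the sum of its principal minors of order $j-1$. The expected sum of these minors is $jW_{j-1}\le W_j/(2\sigma^2)$. Some choice of the vectors therefore satisfies

$$\det G>0,\qquad\operatorname{tr}G^{-1}\le1/(2\sigma^2).$$

For a sign vector $\eta$, the shortest solution of the equations $(y_i,w)=\sigma\eta_i$ has squared norm $\sigma^2\eta^{\mathsf T}G^{-1}\eta$. The average of this quantity over $\eta$ is at most $1/2$. So at least $2^{j-1}$ sign vectors are realized with $\|w\|\le1$.

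Since $2^{j-1}>\sum_{i\le v}\binom ji$, Sauer's lemma yields $v+1$ vectors that are σ-shattered. This contradicts the definition of $v$. Thus $D<784(v+1)\le1568v$, and Proposition 3 is proved.

**Proposition 4.** *Under the same assumptions, let $s$ be any upper bound on the number of stored vectors. For every sequence of presentations, the number of corrections satisfies*

$$N\le72\,s\left(\frac4\varepsilon+\ln_+\frac1{\gamma\sqrt s}\right),\qquad\ln_+t=\max\{0,\ln t\}.\tag{9}$$

We estimate $Z(S)$ from below after the $N$th correction. Work in $\operatorname{span}S$, and let $\varphi'$ be the projection of $\varphi$ on this space. Put

$$r=\min\{1,\gamma\sqrt s\},\qquad u=\frac{T+r}\gamma\,\varphi',\qquad B=\{g:\ |(x,g)|\le1\text{ for all }x\in S\}.$$

Then $u+rB\subset P(S)$. Šidák's inequality gives $\Gamma(B)\ge0.68^s\ge e^{-0.4s}$. Substitute $w=u+rg$ in the Gaussian integral. Using $r\le1$ and the symmetry of $B$, we find

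$$Z(S)\ge r^se^{-\|u\|^2/2}\,\Gamma(B).$$

By (7) and $\bar D\le s$,

$$\frac{\|u\|^2}2\le\frac{T^2+r^2}{\gamma^2}\le\frac{4(1-\varepsilon)^2s}\varepsilon+s .$$

Finally, $1.4+4(1-\varepsilon)^2/\varepsilon\le4/\varepsilon$. Comparison with (2) proves (9).

Propositions 3 and 4 give items 1 and 3 of the Introduction. When no object causes an error, the unit vector $m/\|m\|$ has margin at least $c$. Suppose that $\mathcal X$ is finite and $\gamma$ is its optimal margin, attained at $\varphi_0$. By the expansion in [1], $\gamma\varphi_0$ is a convex combination of vectors of $\mathcal X$. Therefore $(m/\|m\|,\varphi_0)\ge1-\varepsilon$.

As an example, take the imaging of $z\in[0,1]^q$, with $q$ fixed, whose scalar products are $e^{-\|z-z'\|^2/2}$. Its coordinates are $e^{-\|z\|^2/2}z^\alpha/\sqrt{\alpha!}$, and $d=\infty$. The squared norm of the part of degree greater than $l$ is the probability that a Poisson variable with mean $\|z\|^2$ exceeds $l$. This is at most $\gamma^2$ for some $l=O(\ln(e/\gamma))$. So for $c=0$ the machine stores $O(\ln^q(e/\gamma))$ examples and makes $O(\ln^{q+1}(e/\gamma))$ corrections.

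We next show that the bounds for $c=0$ cannot be improved in order. Both arguments are standard; the first follows [15].

**Proposition 5.** *(a) Let a set of objects contain $v\ge1$ vectors that are γ-shattered. Suppose the weights of a machine are a function of a set of at most $s$ presented labelled examples. If it reaches error-free weights on every labelled subset of margin at least γ, then $s>v/5$.*

*(b) Let $2\le d<\infty$, $\gamma\le1/8$ and $\kappa=\min\{d,\gamma^{-2}\}$. Every deterministic machine, whatever its memory, makes $\Omega(\kappa\ln(e/(\kappa\gamma^2)))$ errors on some sequence in $\mathbb R^d$ satisfying (1).*

For (a), the $2^v$ labellings of the shattered set require different weights. If $s\le v/5$, the number of possible memories is at most $\sum_{i\le s}\binom vi2^i\le(10e)^{v/5}<2^v$.

For (b), put

$$k=\min\{d-1,\lfloor1/(64\gamma^2)\rfloor\},\qquad l=\lfloor\log_2(1/(4\gamma\sqrt k))\rfloor\ge1.$$

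Take orthonormal vectors $e_0,\dots,e_k$. For each $i\ge1$, bisect the interval $[0,1]$ successively $l$ times. At the current midpoint $t$, present $\pm(e_i-te_0/\sqrt k)/\sqrt2$ with a sign on which the machine errs. Keep the upper half for the plus sign and the lower half for the minus sign.

Let $t_i$ be the midpoint of the final interval. The vector $(e_0+\sum t_ie_i/\sqrt k)/\sqrt2$ has norm at most 1. Its scalar product with every presented vector is at least $2^{-l-2}/\sqrt k\ge\gamma$. There are $kl$ errors, and $\kappa/128\le k\le\kappa$. This proves (b).

Since $v\le\kappa$, Propositions 3 and 4 match (b). A shattered set also forces $v$ errors, so on every individual set of objects the bound on corrections is within a logarithmic factor of the best possible.

The integrals need not be evaluated exactly.

**Proposition 6.** *Let $c=0$ and $0<\beta<1$. The machine has a randomized implementation that uses real arithmetic on the scalar products. With probability at least $1-\beta$, Propositions 3 and 4 hold for it with 170 in place of 72, and all corrections together take time polynomial in $s$, $\ln(1/\gamma)$ and $1/\beta$.*

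It suffices to meet two requirements. First, a vector is erased whenever the ratio $Z(S\setminus\{y\})/Z(S)$ is at most 1.56, and never when it exceeds 1.57. Second, the estimate of $m$ errs in every direction by at most 0.001 standard deviations of the conditioned Gaussian.

The retained sets are then reduced, so Proposition 3 is unchanged. A log-concave density on the line is bounded by the reciprocal of its standard deviation [17]. Hence the factor in (2) becomes $1.57(1-1/e+0.001)<e^{-1/170}$.

By Chebyshev's inequality, polynomially many samples from the Gaussian conditioned on $P(S)$ or $P(S\setminus\{y\})$ meet both requirements. We allow failure probability $\beta/(2j^2)$ for the $j$th estimate.

These sets are cones. A sample is obtained by drawing a uniform point of the cone's intersection with the unit ball, and replacing its length by that of an independent Gaussian vector. The intersection contains a ball of radius $\gamma/4$ that can be found by convex programming. Such a body can be sampled within total variation $\zeta$ in time polynomial in the dimension, $\ln(1/\gamma)$ and $1/\zeta$ [21]. This proves Proposition 6.

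## 5. Recognition Regime. The Optimal Portrait

We now take the formulation of [1]. Let $K_1\ne\varnothing$ and $K_2$ be finite subsets of the unit ball of $\mathbb R^d$. Call $\psi$ *admissible* if

$$(X,\psi)\ge1\quad(X\in K_1),\qquad(Y,\psi)\le1\quad(Y\in K_2).$$

If $\psi_0$ is the shortest admissible vector, the optimal portrait is $\psi_0/\|\psi_0\|$ and its threshold is $1/\|\psi_0\|$. For a stored set $S$, let $\psi(S)$ be the shortest vector satisfying the inequalities of $S$.

Assume that the admissible vectors of norm at most $R$ contain a ball of radius $r>0$, and that $R$ is known. The machine holds $S$ and a radius $b$, initially $\varnothing$ and $R$. Let $Q$ be the set of vectors of norm at most $b$ that satisfy the stored inequalities. At each step the machine proposes the center of gravity $m$ of $Q$.

* If the operator presents an object whose inequality $m$ violates, the object is stored. Superfluous vectors are then erased as in Section 3, with $\operatorname{vol}Q$ in place of $Z$. If the addition makes the volume zero, the machine stops instead.
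* If the operator confirms that $m$ is admissible, $b$ is replaced by $\|m\|$.

**Proposition 7.** *Under these assumptions at most $3d$ vectors are stored, and after $N$ steps*

$$\|\psi(S)-\psi_0\|^2\le\|\psi_0\|^2-\|\psi(S)\|^2\le\frac{2R^3}r\,e^{-N/(72d)}.\tag{10}$$

*If the machine stops, then $\psi(S)=\psi_0$. If all coordinates are integer multiples of $2^{-L}$, where $L$ is a nonnegative integer, this equality also holds as soon as $N>72d\,[3Ld+\ln(2R^3/r)]$.*

For a reduced set define $f_i$, $a_i$ and the mean slacks $h_i$ as in Proposition 2, using volume in the ball of radius $b$. Again $a_ih_i>1/3$.

Dilate $Q$ about $m$ by the factor $1+t$. For each $i$, the result contains all points of the ball that violate only the $i$th inequality, and violate it by at most $th_i$. These sets are disjoint from one another and from $Q$. Hence

$$\sum_i\int_{-th_i}^0f_i\le(1+t)^d-1.$$

Letting $t\to0$ gives $\sum a_ih_i\le d$, a form of Minkowski's formula for the volume. A reduced set therefore has fewer than $3d$ elements.

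After a confirmation the new ball lies in the half-space $(w,m)\le\|m\|^2$, whose boundary passes through $m$. So Grünbaum's inequality applies to both kinds of step. As in (2), $\operatorname{vol}Q$ is at most $e^{-N/72}$ times the volume of the ball of radius $R$.

Always $\|\psi(S)\|\le\|\psi_0\|\le b\le R$. Put $t=(b-\|\psi(S)\|)/R$. The homothety with center $\psi(S)$ and ratio $t$ carries the admissible ball of radius $r$ into $Q$. Therefore

$$(tr)^d\le e^{-N/72}R^d,$$

and $t=0$ if $Q$ has volume zero. Since $\|\psi_0\|^2-\|\psi(S)\|^2\le2R^2t$, the second inequality in (10) follows. The first holds because $\psi(S)$ is the shortest vector of a convex set containing $\psi_0$.

By [1], a nonzero $\psi(S)$ lies in the span of its extreme vectors. If $G$ is the Gram matrix of a basis chosen among them, then $\|\psi(S)\|^2=\mathbf 1^{\mathsf T}G^{-1}\mathbf 1$. Under the assumption on the coordinates, $4^LG$ is an integer matrix with determinant at most $4^{Ld}$. So $\|\psi(S)\|^2$ and $\|\psi_0\|^2$ are rational numbers with denominators at most $4^{Ld}$. If different, they differ by at least $16^{-Ld}>e^{-3Ld}$. Together with (10) this proves Proposition 7.

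None of these bounds depends on the number of objects.

## 6. Distinction Regime

Let there be $q$ patterns, and let an object be assigned to the pattern whose portrait gives the largest scalar product. Assume that there are portraits with $\sum_i\|\varphi_i\|^2=1$ such that $(x,\varphi_i-\varphi_j)\ge\sqrt2\,\gamma$ whenever $x$ belongs to pattern $i$ and $j\ne i$.

When the score of a pattern $j\ne i$ is at least that of the correct pattern $i$, the machine stores the triple $(x,i,j)$. It treats this triple as the vector $(e_i-e_j)\otimes x/\sqrt2$, where $e_1,\dots,e_q$ are orthonormal. These vectors satisfy (1) and span at most $(q-1)d$ dimensions.

Propositions 3, 4 and 6 therefore apply with $c=0$. All $q$ portraits are determined by at most $s=\min\{3(q-1)d,\ 5000\gamma^{-2}\}$ stored triples, and the number of corrections is bounded by (9) with $\varepsilon=1$.

## LITERATURE CITED

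1. V. N. Vapnik and A. Ya. Chervonenkis, On a Class of Perceptrons, Avtomatika i Telemekhanika, 25, No. 1 (1964).
2. J. A. De Loera, J. Haddock, and L. Rademacher, The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm Is Exponential, SIAM J. Comput., 49 (2020).
3. Y. Disser and N. Mosis, Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method, arXiv:2611.12680 (2026).
4. A. B. J. Novikoff, On Convergence Proofs on Perceptrons, Proc. Symp. Math. Theory of Automata (1962).
5. O. Dekel, S. Shalev-Shwartz, and Y. Singer, The Forgetron: A Kernel-Based Perceptron on a Budget, SIAM J. Comput., 37 (2008).
6. G. Cavallanti, N. Cesa-Bianchi, and C. Gentile, Tracking the Best Hyperplane with a Simple Budget Perceptron, Machine Learning, 69 (2007).
7. F. Orabona, J. Keshet, and B. Caputo, Bounded Kernel-Based Online Learning, J. Mach. Learn. Res., 10 (2009).
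8. B. Gärtner and M. Jaggi, Coresets for Polytope Distance, Proc. SoCG (2009).
9. R. Herbrich, T. Graepel, and C. Campbell, Bayes Point Machines, J. Mach. Learn. Res., 1 (2001).
10. R. Gilad-Bachrach, A. Navot, and N. Tishby, Bayes and Tukey Meet at the Center Point, Proc. COLT (2004).
11. D. Bertsimas and S. Vempala, Solving Convex Programs by Random Walks, J. ACM, 51 (2004).
12. P. M. Vaidya, A New Algorithm for Minimizing Convex Functions over Convex Sets, Math. Programming, 73 (1996).
13. W. Maass and G. Turán, How Fast Can a Threshold Gate Learn?, Computational Learning Theory and Natural Learning Systems, Vol. 1, MIT Press (1994).
14. K. M. Anstreicher, Towards a Practical Volumetric Cutting Plane Method for Convex Programming, SIAM J. Optim., 9 (1999).
15. S. Floyd and M. Warmuth, Sample Compression, Learnability, and the Vapnik–Chervonenkis Dimension, Machine Learning, 21 (1995).
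16. S. Reisner, C. Schütt, and E. Werner, Dropping a Vertex or a Facet from a Convex Polytope, Forum Math., 13 (2001).
17. L. Lovász and S. Vempala, The Geometry of Logconcave Functions and Sampling Algorithms, Random Structures and Algorithms, 30 (2007).
18. Z. Šidák, Rectangular Confidence Regions for the Means of Multivariate Normal Distributions, J. Amer. Statist. Assoc., 62 (1967).
19. N. Sauer, On the Density of Families of Sets, J. Combin. Theory A, 13 (1972).
20. A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, Matrix Approximation and Projective Clustering via Volume Sampling, Theory of Computing, 2 (2006).
21. L. Lovász and S. Vempala, Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization, Proc. FOCS (2006).
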